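# Limits of d-Separation in graphs of nonlinear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network of stationary processes coupled by linear operators, d-Separation identifies signals that a least square estimator can ignore, even in the presence of feedback. This article studies how far linearity can be relaxed. We consider networks with finite-dimensional signals, a delay on every link, and noises that are independent across nodes and over time. For every $\alpha<1$ we construct a four-node network with $\alpha$-Hölder maps that forgets its initial state after a fixed number of steps, whatever the noise, and still violates d-Separation. One of its signals is almost unpredictable from the entire trajectory of a separating set, yet it is recovered almost exactly once a d-separated node is observed. We also prove a complementary result. If trajectories driven by the same noise converge at a uniform exponential rate, and the maps are Lipschitz and directionally differentiable, then d-Separation implies conditional independence, both causal and non-causal. Apart from a second moment condition, the noise distributions are arbitrary.

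*Keywords:* Graphical models, d-Separation, nonlinear networks

## 1. INTRODUCTION

Graphs are a standard way to describe which components of a system act on which others. Much of their value comes from criteria, such as d-Separation (Pearl, 1988), that turn this description into statements about estimation. For random variables related by linear equations, the criterion survives the presence of loops (Spirtes, 1995; Koster, 1999). Materassi and Salapaka (2014, 2019) proved the corresponding result for stationary processes coupled by linear operators, for both causal and non-causal estimators. Their work leaves open whether linearity is needed.

For static models it is. Spirtes (1995) gave a nonlinear counterexample, and Neal (2000) gave a discrete one. The weaker criterion of σ-separation is therefore used for nonlinear models with cycles (Bongers et al., 2021). However, both counterexamples rely on algebraic loops, and Neal suggested as a remedy a causal dynamics that is guaranteed to reach the solution. Indeed, when the links have delays and the nodes start independently at some initial time, the network unrolls into an acyclic graph and d-Separation is valid (see e.g. Niemiro (2024), and Boeken and Mooij (2026) for a class of stochastic differential equations).

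A stationary network has no initial time, and conditional independence does not pass to limits. Eichler (2012) obtains separation results for stationary nonlinear time series from a hypothesis that he derives from positive densities and conditional mixing. He notes that no sufficient conditions for the latter were known for nonlinear autoregressions. Tong and van Handel (2012) establish mixing properties of this kind for ergodic Markov chains with nondegenerate transition kernels. Such assumptions generally fail when some nodes are noiseless or the additive noise is discrete.

This article gives an example and a theorem that bound the possible extensions from the two sides. Both concern networks with delayed links and with noises independent across nodes and time. Theorem 7 shows that d-Separation can fail almost completely in a network with finite memory and Hölder maps of any exponent below one. Thus a dynamics that reaches the solution in a bounded number of steps is not enough. Theorem 8 shows that d-Separation is valid in exponentially stable Lipschitz networks with directional derivatives and finite second moments. It assumes neither densities nor conditional mixing, and both can fail in this class. The case of Lipschitz maps without directional derivatives remains open.

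### NOTATION

- $x_{\le t}$, $x_{<t}$: history of the process $x$ up to time $t$, with and without $x(t)$
- $A\perp B\mid P$: conditional independence
- $H$, $I$, $D$: entropy, mutual information and relative entropy, in nats
- $|\cdot|$, $\|\cdot\|_p$: Euclidean norm and $L^p$ norm
- $\mathbf Z_2$: ring of 2-adic integers
- $\oplus$: bitwise addition modulo 2

## 2. INTRODUCTORY CONCEPTS AND DEFINITIONS

Section 2.1 recalls d-Separation, Section 2.2 introduces the class of networks, and Section 2.3 defines separation of processes and lists the standard tools that we use.

### 2.1 d-Separation

Let $G=(V,E)$ be a finite directed graph, possibly with cycles. A path may traverse edges in either direction. An inner node of a path is a *collider* if both adjacent edges of the path point to it.

**Definition 1.** (d-Separation) For disjoint $X,Z,Y\subseteq V$, we write $\mathcal I_G(X,Z,Y)$ if every path from $X$ to $Y$ has a non-collider in $Z$, or a collider that is not in $Z$ and has no descendant in $Z$.

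For example, $\mathcal I_G(x,\{u,v\},y)$ holds in the graph of Spirtes (1995),
$$x\to u\rightleftarrows v\leftarrow y. \tag{1}$$

### 2.2 Class of models: nonlinear networks with delays

**Definition 2.** (Network) A network on $G$ is a system
$$s_i(t)=f_i\big(s_i(t-1),\,s_{pa(i)}(t-1),\,e_i(t)\big),\qquad i\in V,\ t\in\mathbf Z,$$
where $s_i(t)\in\mathbf R^{n_i}$, $pa(i)$ is the set of parents of $i$, and the maps $f_i$ are Borel. The noises $e_i(t)$ are mutually independent, and their range and law depend only on $i$. We abbreviate the system as $s(t)=F_{e(t)}(s(t-1))$.

**Definition 3.** (Finite memory, stability) A network has *finite memory* if, for some $k$, the map $F_{e_k}\circ\dots\circ F_{e_1}$ is constant for all noise values $e_1,\dots,e_k$. It is *stable* if $\mathbf E|F_{e(0)}(0)|^2<\infty$ and there are $K\ge1$, $\rho\in(0,1)$ such that $F_{e_k}\circ\dots\circ F_{e_1}$ is $K\rho^k$-Lipschitz for all $k\geq 1$ and all noise values.

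In both cases
$$s(t)=\lim_{k\to\infty}F_{e(t)}\circ\dots\circ F_{e(t-k)}(0)$$
is the unique solution that is jointly stationary with the noise. In the first case the sequence is eventually constant, and in the second it converges geometrically in $L^2$. From now on $s$ denotes this solution. A finite-memory network with uniformly Lipschitz maps is stable if it meets the moment condition.

**Definition 4.** (Regularity) A stable network is *regular* if, with probability one, the one-sided derivative
$$J_t(h)=\lim_{\tau\downarrow0}\frac{F_{e(t)}(s(t-1)+\tau h)-s(t)}{\tau}$$
exists for every $h$.

Regularity holds for differentiable maps, and for Lipschitz maps built from smooth functions, saturations, dead zones and maxima.

### 2.3 Separation of processes

**Definition 5.** We write $\mathcal I_C(X,Z,Y)$ if $s_X\perp s_Y\mid s_Z$, where each symbol denotes an entire trajectory. We write $\mathcal I_{C^+}(X,Z,Y)$ if the same holds for the histories up to time $t$, for every $t$.

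Under $\mathcal I_C$, or $\mathcal I_{C^+}$, observing $Y$ in addition to $Z$ does not change the non-causal, or causal, least square estimate of $s_X(t)$. For zero-mean Gaussian processes these estimates are given by Wiener filters.

We use the chain rules for $I$ and $D$, the continuity of $I(A;B\mid P)$ as $B$ increases, and two inequalities (see e.g. Pinsker (1964)). For every kernel $Q$ and every function $|\phi|\le1$,
$$I(A;B\mid P)\le \mathbf E\,D\big(\mathrm{Law}(A\mid B,P)\,\|\,Q(\cdot\mid P)\big), \tag{2}$$
$$\big\|\mathbf E[\phi(A)\mid B,P]-\mathbf E[\phi(A)\mid P]\big\|_1\le\sqrt{2I(A;B\mid P)}. \tag{3}$$

We also use two facts from metric geometry.

- A real Hölder or Lipschitz function on a subset of $\mathbf R^n$ extends to $\mathbf R^n$ with the same exponent and the same upper and lower bounds (McShane, 1934).
- For every $n$ and $\alpha\in(0,1)$ there is a map $\varphi:\mathbf R^n\to\mathbf R^{n'}$ such that $|\varphi(p)-\varphi(q)|/|p-q|^\alpha$ lies between two positive constants (Assouad, 1983).

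## 3. PRELIMINARY RESULTS

This section contains six lemmas. The first four prepare the positive result, and the last two provide the components of the counterexample.

The first lemma restates Lemmas 5–7 of Materassi and Salapaka (2014), which follow Koster (1999).

**Lemma 1.** If $\mathcal I_G(X,Z,Y)$, then the set formed by $X\cup Y\cup Z$ and its ancestors can be partitioned into $X'\supseteq X$, $Y'\supseteq Y$ and $Z$, so that no edge joins $X'$ and $Y'$ and no node of $Z$ has parents in both.

These nodes form an autonomous subnetwork, which inherits stability and regularity. Let $x$ and $y$ collect the signals of $X'$ and $Y'$. Let $u$ collect the signals of the children of $X'$ in $Z$, let $v$ collect the rest of $Z$, and put $z=(u,v)$. The subnetwork takes the form
$$\begin{aligned}(x(t),u(t))&=F^A(x(t-1),z(t-1),e_A(t)),\\ (y(t),v(t))&=F^B(y(t-1),z(t-1),e_B(t)),\end{aligned} \tag{4}$$
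with independent $e_A$ and $e_B$. We think of two parties with private states $x,y$ who exchange public messages $u,v$. At each time we apply the first line of (4) before the second.

The next lemma is the familiar reason why public discussion cannot create a secret key (Maurer, 1993; Ahlswede and Csiszár, 1993).

**Lemma 2.** Let $A\perp B\mid P$, and let $N$ be independent of $(A,B,P)$. If $(A',M)$ is a function of $(A,P,N)$, then $M\perp B\mid P$ and $A'\perp B\mid(P,M)$.

**Proof.** We have $(A,N)\perp B\mid P$. Hence $(A',M)\perp B\mid P$, which gives both claims. □

The third lemma says that the remote past of a finite-valued process does not help to predict another process. It is a version of Pinsker's formula in ergodic theory (see Rokhlin (1967)). We give a proof because the second process may have infinite entropy.

**Lemma 3.** If $(W_t,z(t))$ is stationary and $W_t$ takes finitely many values, then
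$$j_N:=I(z(N);W_{\le0}\mid z_{<N})\to0.$$

**Proof.** Write $W_1^N=(W_1,\dots,W_N)$ and set
$$g_N=H(W_1^N\mid z_{\le N}),\qquad g'_N=H(W_1^N\mid z_{\le N},W_{\le0}),\qquad i_N=I(z(N);W_1^{N-1}\mid z_{<N}).$$
By stationarity, $j_N$ is nonincreasing and $i_N$ increases to $i=I(z(0);W_{<0}\mid z_{<0})$. The chain rule gives
$$g_N-g_{N-1}=H(W_N\mid W_1^{N-1},z_{\le N})-i_N .$$
Since $g_N\ge0$ for all $N$, we get $i\le H(W_0)<\infty$. Similarly,
$$g'_N-g'_{N-1}=H(W_N\mid W_{<N},z_{\le N})-(i-j_N).$$
The two conditional entropies on the right have the same limit, by martingale convergence. Thus the increments of $g_N-g'_N$ converge to $-\lim j_N$. Since $g_N-g'_N\ge0$, this limit is zero. □

The fourth lemma shows that it is enough to check that neither party can predict the other's next message better than the public can.

**Lemma 4.** Suppose that the network (4) is stable and that
$$u(0)\perp y_{<0}\mid z_{<0},\qquad v(0)\perp x_{\le0}\mid (z_{<0},u(0)). \tag{5}$$
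Then $x_{\le0}\perp y_{\le0}\mid z_{\le0}$.

**Proof.** Let $Q_t$ be the law on histories up to time $t$ that has the true $(x,z)$ and $(y,z)$ marginals and makes $x$ and $y$ conditionally independent given $z$. Draw a history $s'_{\le0}$ from $Q_0$, independently of $e$, and continue it by (4) with the noises $e(1),e(2),\dots$.

We claim that $s'_{\le t}$ has law $Q_t$. Assume this for $t-1$. After the first line of (4), the triple $(x'_{\le t},z'_{<t},u'(t))$ has the true law. Lemma 2 gives
$$u'(t)\perp y'_{<t}\mid z'_{<t},\qqu\ x'_{\le t}\perp y'_{<t}\mid(z'_{<t},u'(t)).$$
By the first condition in (5), the triple $(y'_{<t},z'_{<t},u'(t))$ then has the true law as well. The same argument, applied to the second line of (4) and the second condition in (5), proves the claim.

All the laws $Q_t$ are shifts of $Q_0$, while stability gives $|s'(t)-s(t)|\to0$. Hence $Q_0$ has the same finite-dimensional distributions as $s_{\le0}$. □

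We now turn to the counterexample. Its building block is an algebraic loop whose solution gives two parties a common secret. The loop is a 2-adic variant of the example of Spirtes (1995). The idea of drawing a key from an instantaneous loop appears in Kish (2006), and Bennett and Riedel (2013) objected that propagation delays defeat it. The coding step below is standard in key agreement (Maurer, 1993).

Fix $\ell\ge1$, put $n=100\ell$, and let $\Gamma:\{0,1\}^\ell\to\{0,1\}^n$ be a code. The parties hold
$$a=\big(\kappa,(\mu_i,p_i)_{i\le n}\big),\qquad b=(\nu_i,q_i)_{i\le n}.$$
Here $\kappa\in\{0,1\}^\ell$ is the *key*, $\mu_i,\nu_i$ are bits, and $p_i,q_i\in\mathbf Z_2$. All bits, including the binary digits of $p_i$ and $q_i$, are independent and fair.

A *candidate* is a list $(h_i,\omega_i)_{i\le n}$, where $h_i=(h_{i,0},h_{i,1})\in(\frac12\mathbf Z_2)^2$ and $\omega_i$ is a bit. The index $i$ is *accepted* if $h_i\in\mathbf Z_2^2$. Let $\zeta(a,b)$ be the candidate that solves
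$$h_{i,\mu_i}=p_i,\qquad h_{i,1-\nu_i}+2h_{i,\nu_i}=q_i, \tag{6}$$
$$\omega_i=\mu_i\oplus\Gamma(\kappa)_i\ \text{ if $i$ is accepted},\qquad \omega_i=0\ \text{ otherwise}. \tag{7}$$
The solution exists and is unique, because (6) gives
$$h_{i,1-\mu_i}=q_i-2p_i\ \text{ if }\mu_i=\nu_i,\qquad h_{i,1-\mu_i}=(q_i-p_i)/2\ \text{ otherwise}. \tag{8}$$

For $k\ge1$, let $[a]_k$ and $[b]_k$ be obtained by reducing the $p_i$ and $q_i$ modulo $2^k$. For a candidate $g$, let $[g]_k$ be obtained by reducing the $h_i$ modulo $2^{k-1}\mathbf Z_2$. The bits that first appear in $[\cdot]_k$ form *block $k$*. Each block of $a$ has at most $201\ell$ bits.

A candidate $g$ *passes test $k$* for $a$ if it satisfies (7) and $h_{i,\mu_i}\equiv p_i \pmod{2^k}$ for all $i$. The *reply* $r_k(a,g)$ is blank if $g$ passes, and is $[a]_k$ otherwise. It depends only on $[a]_k$ and $[g]_{k+1}$.

**Lemma 5.** The code $\Gamma$ can be chosen so that:

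1. $[\zeta(a,b)]_k$ is a function of $[a]_k$ and $[b]_k$;
2. $\kappa$ is independent of $\zeta(a,b)$;
3. a decoder that reads $[\zeta(a,b)]_1$ and $[b]_1$ returns $\kappa$ with probability at least $1-2^{-\ell}$;
4. if $g=\zeta(a',b)$ for some $a'$, then $[\zeta(a,b)]_k$ is a function of $[g]_k$, $[b]_k$ and $r_k(a,g)$.

**Proof.** Claim 1 follows from (7) and (8).

If $\mu_i=\nu_i$, then $h_i$ is uniform on $\mathbf Z_2^2$. If $\mu_i\ne\nu_i$, then $i$ is accepted with probability $1/2$, and in that case $h_i$ is again uniform on $\mathbf Z_2^2$. Therefore, given $\kappa$ and all the $h_i$, the accepted bits $\mu_i$ are independent and fair. Together with (7), this proves claim 2.

For each $i$, independently, the index is rejected with probability $1/4$. It is accepted with $\omega_i\oplus\nu_i=\Gamma(\kappa)_i$ with probability $1/2$, and accepted with the opposite value with probability $1/4$. Let the decoder choose a codeword with the most agreements on accepted indices. By Chernoff's bound, a codeword at Hamming distance $d$ from the correct one scores at least as well with probability at most $(1/4+1/\sqrt2)^d\le0.96^d$. For a uniformly random code, the error probability is thus at most $2^\ell\,0.98^{100\ell}<2^{-\ell}$. Some code attains this bound, which proves claim 3.

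If the reply is not blank, claim 4 follows from claim 1. If it is blank, let $a''$ be obtained from $a$ by replacing each $p_i$ with the entry $h_{i,\mu_i}$ of $g$. Then $[a'']_k=[a]_k$, and $g$ solves (6) and (7) for $(a'',b)$. Hence $[g]_k=[\zeta(a'',b)]_k=[\zeta(a,b)]_k$. □

Claim 4 is what will give finite memory. The parties use old keys to compute a new value of $\zeta$ in private, and then test the result in public. A correct result passes the tests without revealing anything further. A wrong result is repaired.

Encrypting one copy of $a$ takes infinitely many key bits, so we use a tree of copies. Index them by finite words $w$ of positive integers, including the empty word $\emptyset$. Let $|w|$ be the sum of the letters, and give copy $w$ the key length $\ell_w=201^{|w|}\ell$. At most $2^j$ words have $|w|=j$, so
$$\sum_w2^{-\ell_w}\le2^{1-\ell}. \tag{9}$$
From now on $a=(a_w)$, $b=(b_w)$ and $\zeta(a,b)=(\zeta(a_w,b_w))$ denote whole arrays.

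A *round* takes new arrays $a,b$, old arrays $a^-,b^-$, and an array of candidates $o^-$. It produces three messages.

- **Ciphertext $m=M(a,a^-)$.** Block $k$ of $m_w$ is the sum modulo 2 of block $k$ of $a_w$ and an initial segment of the old key $\kappa^-_{wk}$.
- **Guess $g=S(m,b,b^-,o^-)$.** Estimate each $\kappa^-_{wk}$ by applying the decoder to $(o^-_{wk},b^-_{wk})$. Decrypt $m$ with these estimates to obtain an array $a'$, and set $g=\zeta(a',b)$.
- **Reply $r=R(a,g)$.** Block $k$ of $r_w$ is $r_k(a_w,g_w)$, written as a bit string of fixed length.

We encode each array as one real number. Give block $k$ of copy $w$ the *level* $|w|+k$. The number of bits at level $j$ grows at most exponentially in $j$. For a large integer $\Lambda$, we can therefore list the bits by level, padding with zeros, so that levels $1,\dots,j$ fill the first $\Lambda^j$ places. Read the list as a ternary expansion with digits 0 and 2. All arrays are thereby identified with points of compact subsets of $[0,1]$. Let $\mathcal O$ be the set that encodes the arrays of candidates.

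The last lemma shows that a round yields the correct value of $\zeta$ even when $o^-$ is an arbitrary point of $[0,1]$.

**Lemma 6.** The maps $M,S,R$ extend to Hölder maps of real variables with values in $[0,1]$. There is a further such map $O$ with the following property. For all arrays $a,a^-,b,b^-$ and all $o^-\in[0,1]$, let $m,g,r$ be computed by the extended maps, and let $c=a\cdot\mathrm{dist}(o^-,\mathcal O)$. Then
$$O(b,o^-,g,r,c)=\zeta(a,b). \tag{10}$$

**Proof.** Arrays that differ at level $j$ are at distance at least $3^{-\Lambda^j}$. Arrays that agree through level $j$ are at distance at most $3^{-\Lambda^j}$. For each of $M,S,R,\zeta$, the output through level $j$ is determined by the inputs through level $j+1$. These maps are therefore Hölder with exponent $\Lambda^{-2}$, and McShane's theorem extends them. By Lemma 5(4), the same argument shows that $\zeta(a,b)$ is a Hölder function of $(b,g,r)$ as long as $o^-\in\mathcal O$.

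Now take two sets of inputs for which the tuples $(b,o^-,g,r,c)$ differ by at most $\eta\in(0,1]$ in each coordinate. Mark the second set with bars, and let $d,\bar d$ be the two distances to $\mathcal O$. Then $|d-\bar d|\le\eta$.

Suppose that $d\ge\sqrt\eta$. Since $d|a-\bar a|\le|c-\bar c|+|d-\bar d|\le2\eta$, we have $|a-\bar a|\le2\sqrt\eta$. The Hölder bound for $\zeta$ then applies.

Suppose instead that $d<\sqrt\eta$. Move $o^-$ and $\bar o^-$ to nearest points of $\mathcal O$. Each moves by at most $2\sqrt\eta$, so the guesses and replies change by at most a constant times a fixed power of $\eta$. The values of $\zeta$ do not change, and the Hölder bound for $o^-\in\mathcal O$ applies.

In both cases $|\zeta(a,b)-\zeta(\bar a,\bar b)|\le C\eta^\beta$ for fixed $C,\beta>0$. Thus (10) defines a single-valued Hölder function on the tuples that occur, and McShane's theorem extends it. □

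## 4. MAIN RESULTS

The first theorem shows that delays and finite memory together cannot take the place of linearity.

**Theorem 7.** For every $\alpha\in(0,1)$ and $\varepsilon>0$ there is a network on the graph (1) with bounded noises, $\alpha$-Hölder maps and finite memory that has the following property. In its stationary solution, a coordinate $\chi(t)$ of $x(t)$ is a fair sign and satisfies
$$\big\|\chi(t)-\mathbf E[\chi(t)\mid u,v]\big\|_2^2\ge1-\varepsilon,\qquad \big\|\chi(t)-\mathbf E[\chi(t)\mid y(t),v(t)]\big\|_2^2\le\varepsilon,$$
where the first estimate uses the entire trajectories of $u$ and $v$. In particular, for $\varepsilon<1/2$, both $\mathcal I_C(x,\{u,v\},y)$ and $\mathcal I_{C^+}(x,\{u,v\},y)$ fail, although $\mathcal I_G(x,\{u,v\},y)$ holds.

**Proof.** *The network.* Choose $\ell$ with $2^{3-\ell}\le\varepsilon$. Let $\beta\le 1$ be a common Hölder exponent for the maps of Lemma 6, and choose an integer $L\geq1$ with $\alpha^{L-1}\le\beta$.

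The noises of $x$ and $y$ are independent arrays $a(t)$ and $b(t)$ of fair bits, encoded as real numbers. The nodes $u$ and $v$ are noiseless. A new round starts at each time $t$ and follows this schedule.

| Time | Node | Scalars computed |
|---|---|---|
| $t$ | $x$ and $y$ | $a=a(t)$ and $b=b(t)$ |
| $t+L$ | $u$ | $m$ |
| $t+2L$ | $v$ | $g$ |
| $t+3L$ | $u$ | $r$ and $c$ |
| $t+4L$ | $v$ | $o=O(b,o^-,g,r,c)$ |

The old values $a^-,b^-,o^-$ are those of round $t-4L$. At time $t+4L$, node $x$ also computes $\chi=\pm1$ from the first bit of the key $\kappa_\emptyset$ of round $t$. Apart from the noises in the first row, every input of a computation is between $L$ and $6L$ steps old.

Each node keeps its own scalars for $6L$ steps in shift registers, and applies one of Assouad's maps at each shift. After $j$ shifts, the distance between two stored values is comparable to the power $\alpha^j$ of their original distance. Every input is read after at least $L-1$ shifts. By the choice of $L$, each computation is therefore a Lipschitz function of the register contents. Extend these functions to all register values by McShane's theorem, keeping their bounds. All maps of the network are now $\alpha$-Hölder. Node $u$ reads only $x$ and $v$, and node $v$ reads only $y$, $u$ and itself. Hence the graph is (1).

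*Finite memory.* Start from any state at time 0, with any noise sequence. Every message computed at a positive time lies in $[0,1]$ and is stored correctly. For $t>4L$, Lemma 6 shows that round $t$ returns $o=\zeta(a(t),b(t))$, whatever the value of $o^-$. For $t>8L$, all messages of round $t$ are consequently functions of the noise alone. At time $20L$ the whole state is such a function.

*The estimate that uses $y$.* In the stationary solution, $o=\zeta(a,b)$ and $c=0$ in every round. The vectors $v(t)$ and $y(t)$ determine the values $o$ and $b$ of round $t-4L$. By Lemma 5(3), they yield $\chi(t)$ except with probability at most $2^{-\ell}$. The mean square error is at most $2^{2-\ell}\le\varepsilon$.

*The estimate that does not use $y$.* For $\tau\in\mathbf Z$, let *tree $\tau$* consist of copy $w$ of round $\tau-4Lj$, for every $j\ge0$ and every word $w$ with $j$ letters. The trees partition all copies of all rounds. The messages belonging to a tree depend only on the noise belonging to that tree, so distinct trees are independent.

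Fix the tree $\tau=t-4L$ and omit the round indices. Let $T_w^d$ collect the outputs $o_{w'}$, where $w'$ extends $w$ by at most $d$ letters, and the ciphertexts $m_{w'}$, where $w'$ extends $w$ by fewer than $d$ letters. We claim that $\kappa_w$ is independent of $T_w^d$.

For $d=0$ this is Lemma 5(2). For $d\geq1$, the pairs $(\kappa_{wk},T_{wk}^{d-1})$, $k\ge1$, and the pair $(a_w,b_w)$ depend on disjoint noises. By induction, the keys $\kappa_{wk}$ consist of independent fair bits, independent of $(a_w,b_w)$ and all the $T_{wk}^{d-1}$ jointly. The ciphertext $m_w$ then has the same property. Hence $(m_w,(T_{wk}^{d-1})_k)$ is independent of $(a_w,b_w)$, and Lemma 5(2) proves the claim.

Letting $d\to\infty$, we find that $\chi(t)$ is independent of the collection of all outputs and ciphertexts of the tree.

Let $\Pi$ be the record of all messages of all trees. It determines the trajectories of $u$ and $v$. Define $\Pi^*$ by replacing, in tree $\tau$ only, every guess $g_w$ with $o_w$ and every reply with a blank. Then $\Pi^*$ is independent of $\chi(t)$. Moreover, $\Pi^*=\Pi$ whenever all keys of the tree are decoded correctly. By (9), this fails with probability at most $2^{1-\ell}$. Every estimator $\psi$ with values in $[-1,1]$ therefore satisfies
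$$\mathbf E(\chi(t)-\psi(\Pi))^2\ge\mathbf E(\chi(t)-\psi(\Pi^*))^2-4\cdot2^{1-\ell}\ge1-\varepsilon .$$
This bound applies in particular to causal estimators, so both forms of separation fail. □

The second theorem shows that there is no such example with exponent one, provided that the maps have directional derivatives.

**Theorem 8.** In a stable and regular network on $G$, the relation $\mathcal I_G(X,Z,Y)$ implies both $\mathcal I_{C^+}(X,Z,Y)$ and $\mathcal I_C(X,Z,Y)$.

**Proof.** The non-causal statement follows from the causal one by martingale convergence as $t\to\infty$. By Lemmas 1 and 4, it is enough to prove (5) for the network (4).

We perturb the stationary trajectory so that it is close, in relative entropy per step, to the trajectory of a network with an initial time. The perturbation depends on the true trajectory only through the remote past of a finite-valued process. Lemma 3 will show that this dependence is harmless.

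*Quantized derivatives.* Each $J_t$ is positively homogeneous and $K$-Lipschitz. The difference quotients that define it are also $K$-Lipschitz, so they converge uniformly on bounded sets. Thus
$$\gamma_t(r):=\sup_{0<|h|\le r}\frac{|F_{e(t)}(s(t-1)+h)-s(t)-J_t(h)|}{|h|}\le2K$$
tends to zero almost surely as $r\to0$. The chain rule holds for such derivatives, and so $J_t\circ\dots\circ J_{j+1}$ is $K\rho^{t-j}$-Lipschitz.

Put $\theta=\sqrt\rho$ and fix $0<\eta\le\theta(1-\theta)/(2K)$. By the Arzelà–Ascoli theorem, the positively homogeneous $K$-Lipschitz maps have a finite $\eta$-net for the supremum norm on the unit sphere. Let $W_t$ be the first element of this net within $\eta$ of $J_t$. Then $W$ is finite-valued and jointly stationary with $s$, and $|W_t(h)-J_t(h)|\le\eta|h|$.

Let $\xi(t)$ be independent standard Gaussian vectors with the dimension of $s(t)$, independent of $e$. Set $C=2K\|\xi(0)\|_4/(1-\theta)$, and choose $\sigma>0$ so small that
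$$\|\gamma_0(\sqrt\sigma)\|_4+2KC\sqrt\sigma\le\eta. \tag{11}$$

*The perturbation.* Fix an integer $p\ge1$. Let $N$ be a large multiple of 4, and put $t_0=-pN$ and $\delta(t_0-1)=0$. Define
$$\begin{aligned}
\sigma_t&=\sigma\theta^{t-t_0}, & \delta(t)&=W_t(\delta(t-1))+\sigma_t\xi(t), && t_0\le t\le0,\\
\sigma_t&=\sigma\theta^{p(N-t)}, & \delta(t)&=\sigma_t\xi(t), && 1\le t\le N.
\end{aligned}$$
The scale $\sigma_t$ decreases slowly until time 0 and then increases quickly. It never exceeds $\sigma$.

For $t\le0$, telescoping along the maps $J_j$ gives
$$|\delta(t)|\le K\sum_{j=t_0}^t\rho^{t-j}\big(\eta|\delta(j-1)|+\sigma_j|\xi(j)|\big).$$
Since $\rho^{t-j}\sigma_j=\theta^{t-j}\sigma_t$, induction on $t$ yields
$$\|\delta(t)\|_4\le\frac{K\sigma_t}{1-\theta}\Big(\frac{\eta C}{\theta}+\|\xi(0)\|_4\Big)\le C\sigma_t. \tag{12}$$
The bound $C\sigma_t$ clearly holds for $t\ge1$ as well.

Put $\hat s=s+\delta$ on $[t_0,N]$. For $t>t_0$ we have
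$$\hat s(t)=F_{e(t)}(\hat s(t-1))-\Delta(t)+\sigma_t\xi(t),$$
where
$$\Delta(t)=F_{e(t)}(\hat s(t-1))-s(t)-\mathbf 1_{\{t\le0\}}W_t(\delta(t-1)).$$

For $t\le0$, we have $|\Delta(t)|\le(\eta+\gamma_t(|\delta(t-1)|))\,|\delta(t-1)|$. Split according to whether $|\delta(t-1)|\le\sqrt\sigma$. Then (11), (12) and Markov's inequality give $\|\gamma_t(|\delta(t-1)|)\|_4\le\eta$. For $t\ge1$, we simply have $|\Delta(t)|\le K|\delta(t-1)|$. Hence
$$\frac{\|\Delta(t)\|_2}{\sigma_t}\le\begin{cases}2\eta C/\theta,& t_0<t\le0,\\ KC\theta^p,&1\le t\le N.\end{cases} \tag{13}$$

*Comparison with a network that has an initial time.* Define
$$\tilde s(t_0)=\sigma\xi(t_0),\qquad \tilde s(t)=F_{e(t)}(\tilde s(t-1))+\sigma_t\xi(t).$$
Condition on the entire process $e$, which fixes $s$ and $W$. At the same history, the transition laws of $\hat s$ and $\tilde s$ are Gaussian with covariance $\sigma_t^2$ times the identity, and their means differ by $\Delta(t)$. The chain rule and (13) give
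$$D(\mathrm{Law}\,\hat s\,\|\,\mathrm{Law}\,\tilde s)\le B_N:=\frac{\mathbf E|s(0)|^2}{2\sigma^2}+N\lambda,\qquad \lambda=\frac{2p\eta^2C^2}{\theta^2}+\frac{K^2C^2\theta^{2p}}2.$$

The network for $\tilde s$ has the form (4), and its initial coordinates are independent. Repeated use of Lemma 2 gives
$$\tilde u(t)\perp\tilde y_{<t}\mid\tilde z_{<t},\qquad \tilde v(t)\perp\tilde x_{\le t}\mid(\tilde z_{<t},\tilde u(t)),$$
where the histories of $\tilde s$ and $\hat s$ begin at $t_0$.

Pass to the $(y,z)$ marginals, which does not increase relative entropy. Expand by the chain rule, listing $u(t)$ first at each time, and keep only the terms for $u(1),\dots,u(N)$. Inequality (2) gives the first bound below. The $(x,z)$ marginals, with $v(t)$ listed last, give the second:
$$\sum_{t=1}^N I(\hat u(t);\hat y_{<t}\mid\hat z_{<t})\le B_N,\qquad \sum_{t=1}^N I(\hat v(t);\hat x_{\le t}\mid\hat z_{<t},\hat u(t))\le B_N. \tag{14}$$

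*Removing the perturbation.* Choose $t=t_N\in[N/4,3N/4]$ whose term in the first sum is at most $2B_N/N$. Let $N\to\infty$ with $p,\eta,\sigma$ fixed. On any window of fixed length ending at $t$, the difference $\hat s-s$ tends to zero in $L^2$.

Let $\phi$ be Lipschitz with $|\phi|\le1$, and put $P_t=\mathbf E[\phi(u(t))\mid z_{<t}]$. We claim that
$$\big\|\mathbf E[\phi(\hat u(t))\mid\hat z_{<t}]-P_t\big\|_1\to0. \tag{15}$$
By Lemma 3, inequality (3) and the independence of $\xi$,
$$\big\|\mathbf E[\phi(u(t))\mid z_{<t},W_{\le0},\xi]-P_t\big\|_1\to0.$$
The history $\hat z_{<t}$ is a function of $(z_{<t},W_{\le0},\xi)$. By the tower property, the conditional expectation in (15) is therefore within $o(1)$ of $\mathbf E[P_t\mid\hat z_{<t}]$ in $L^1$.

Next, $P_t$ can be approximated in $L^1$ by a bounded Lipschitz function of $z(t-k),\dots,z(t-1)$. By stationarity, the function and the error do not depend on $t$. Replacing $z$ by $\hat z$ in this function changes it by $o(1)$. Thus $\|\mathbf E[P_t\mid\hat z_{<t}]-P_t\|_1\to0$, which proves (15).

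Finally, let $\Psi_t$ be a fixed Lipschitz function, bounded by 1, of a finite window of $(y,z)$ ending at $t-1$. Let $\hat\Psi_t$ be the same function of $(\hat y,\hat z)$. By (3) and the choice of $t$,
$$\Big|\mathbf E\big[\big(\phi(\hat u(t))-\mathbf E[\phi(\hat u(t))\mid\hat z_{<t}]\big)\hat\Psi_t\big]\Big|\le2\sqrt{B_N/N}.$$
Using (15) and stationarity, we obtain in the limit
$$\big|\mathbf E[(\phi(u(0))-P_0)\Psi_0]\big|\le2\sqrt\lambda.$$
The left side does not depend on $\eta$ or $p$. Letting $\eta\to0$ and then $p\to\infty$ shows that it vanishes. Since $\phi$ and $\Psi_0$ are arbitrary, this is the first condition in (5).

The second condition follows in the same way from the second sum in (14), with the conditioning enlarged by $u(t)$ or $\hat u(t)$. Lemma 3 still applies, because $I(v(t);W_{\le0}\mid z_{<t},u(t))\le j_t$. □

## 5. APPLICATIONS AND EXAMPLES

### 5.1 Saturated networks with arbitrary noise

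Consider the network
$$s_i(t)=\mathrm{sat}\Big(\sum_jA_{ij}s_j(t-1)+e_i(t)\Big),$$
where $\mathrm{sat}$ is the projection onto $[-1,1]$ and the matrix $(|A_{ij}|)$ has spectral radius below one. It is stable and regular for any noise laws, including binary noises and noiseless nodes. On the graph $x\rightleftarrows u\rightleftarrows v\rightleftarrows y$, Theorem 8 shows that $y$ is irrelevant for estimating $x$ from $u$ and $v$. This graph is strongly connected, so σ-separation gives no information.

Stable rational filters, acting on links or on noises, can be represented by auxiliary nodes. These do not alter d-Separation among the original nodes. Theorem 8 therefore also covers colored noises generated in this way, provided that the enlarged network is stable and regular.

### 5.2 A stable network without conditional mixing

Let $e(t)$ be independent fair signs, let $x(t)=(e(t),e(t-1))$, and let $z(t)$ be the product of the saturated coordinates of $x(t-1)$. This network is stable and regular. For every $k$, the pair $(z_{\le0},x_{\le-k})$ determines $e(-1)$. However, $z_{\le0}$ alone is independent of $e(-1)$. The conditional mixing assumption of Eichler (2012) thus fails, so Theorem 8 cannot be obtained by verifying it.

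### 5.3 The effect of an initial time

Start the network of Theorem 7 from a fixed state at time 0. By Lemma 2, the processes $x$ and $y$ are conditionally independent given the record of $u$ and $v$ from time 0 onward. From time $20L$ onward, all signals coincide exactly with the stationary ones, for which conditional independence fails. Hence validity for every fixed initial state does not imply validity in the steady state, even when the transient ends in bounded time.

## 6. CONCLUSIONS

We have studied d-Separation in finite-dimensional networks with delayed links and with noises independent across nodes and time. In this class, the linearity assumed by Materassi and Salapaka (2014) can be replaced by stability and regularity, in the sense of Definitions 3 and 4. It cannot be replaced by finite memory and Hölder continuity of any exponent below one. For Lipschitz maps, regularity is automatic when the stationary state has a density, by Rademacher's theorem. Whether it can be dropped altogether is not settled here.
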